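# Distributionally robust stability of sample-contingent payoffs: a square-root law for stochastic coalitional games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic coalitional games whose agents know the distribution of the uncertainty only up to a Wasserstein ball. The distributionally robust (DR) core of such a game can be empty even though every distribution in the ball admits a stable allocation. We ask whether the agents can restore stability by agreeing in advance on payoffs that depend on future observations, and how many observations this takes. For $M$ coalitions, $L$-Lipschitz values, radius $\epsilon$ and stability margin $\gamma$, the worst-case number is $\sqrt{ML\epsilon/\gamma}$, up to a factor polylogarithmic in $M$. The upper bound involves neither the dimension nor the variance of the uncertainty. We also determine the cost of bounding the payoffs by $R$. In bounded games with a fixed number of agents, the smallest margin that $T$ observations can handle has exact order $T^{-1/2}\min\{T,\ln(RT)\}^{-3/2}$.

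## I. Introduction

Coalitional games describe agents who gain from working together and must agree on how to divide the gain. A division is stable if no subgroup can do better alone, and the stable divisions form the *core*. When the coalitional values are random and the agents are risk neutral, the relevant set is the *expected value core*. It depends on the distribution of the uncertainty, which the agents rarely know.

The work in [1] introduces the *DR core*, the set of allocations that are stable for all distributions in data-driven Wasserstein ambiguity sets. Its guarantees rest on the assumption that this set is non-empty. That assumption can fail even when each plausible distribution has a stable allocation, because a single allocation must serve them all. One remedy is to learn a stable allocation from more data, as [2] does for strictly convex games. If the core constraints can be met with slack $\gamma$, learning takes at least order $\gamma^{-2}$ samples in the worst case (Remark 3).

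Payoffs that depend on the realized uncertainty are classical; see the survey [3]. Risk-sharing allocations are studied in [4], state-contingent contracts under a known prior in [5], and proportional shares under distributional ambiguity in [6]. In auction design, [7] lets payments depend on samples in order to cope with an unknown prior. Combinatorial Bernoulli factories [8] turn samples into a random vertex of a polytope with a prescribed mean. They use a random number of samples, and the recent bound in [9] for general polytopes is, up to a logarithm, quadratic in the inverse distance to the boundary.

In this paper the agents sign a contract that divides the grand coalition's value as a function of the next $T$ observations. They judge it in the mean sense, as they judge the coalitional values in [1]. *How large must $T$ be for one contract to be stable under every plausible distribution?* To our knowledge, this question has not been considered.

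For $N$ agents and $M=2^N-2$ subcoalitions, we prove that $O(N^8\sqrt{ML\epsilon/\gamma})$ observations suffice (Section III). The main step is a degree bound for polynomial decision rules, in the sense of [10], that holds uniformly over all uncertainty sets. We then show that $\Omega(\sqrt{ML\epsilon/\gamma})$ observations can be necessary (Section IV.A), and we find the sharp trade-off between observations and payoff size (Section IV.B). A three-agent example illustrates the results (Section V).

The upper bound adapts the cutting-simplex method of Yamnitsky and Levin [11]. We combine it with a polynomial analogue of amplitude amplification [12], the mechanism that also gives quantum linear programming its square-root dependence on the number of constraints [13]. The lower bound uses the approximate degree of OR [14]. Localizing with a pilot sample and then estimating a polynomial without bias is an idea from functional estimation [15], [16].

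## II. Stochastic coalitional games with contingent payoffs

### A. Expected value core and stability margin

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge3$. The notation $S\subset\mathcal N$ refers to one of the $M$ non-empty proper subcoalitions. Each has a Borel value function $u_S:\Xi\to\mathbb R$, where $\Xi\subseteq\mathbb R^p$. As in [1], the value $u_{\mathcal N}$ is deterministic. We write
$$x(S)=\sum_{i\in S}x_i,\qquad H=\{x\in\mathbb R^N:x(\mathcal N)=u_{\mathcal N}\},$$
as well as $u=(u_S)_{S\subset\mathcal N}$ and $v_{\mathbb Q}=\mathbb E_{\mathbb Q}[u(\xi)]$.

**Definition 1** *(Core and margin).* For $v\in\mathbb R^M$, let
$$C(v)=\{x\in H:x(S)\ge v_S\ \ \forall S\subset\mathcal N\},\qquad \mu(v)=\max_{x\in H}\min_{S\subset\mathcal N}\,(x(S)-v_S).$$
The expected value core under $\mathbb Q$ is $C(v_{\mathbb Q})$, and the *margin* of $\mathbb Q$ is $\mu(v_{\mathbb Q})$. □

Fix a norm on $\mathbb R^p$. For distributions with finite first moments, the Wasserstein distance $d_W(\mathbb Q,\mathbb Q')$ is the supremum of $\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb Q'}f$ over 1-Lipschitz $f$. We denote by $\mathbb B_\epsilon(\hat{\mathbb P})$ the closed ball of radius $\epsilon$ around an empirical distribution $\hat{\mathbb P}$.

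**Assumption 1.** Every $u_S$ is $L$-Lipschitz. □

### B. Distributionally robust stability of contracts

**Definition 2** *(Contract).* A contract of *horizon* $T$ is a measurable map $X:\Xi^T\to H$. It is *stable under* $\mathbb Q$ if it is $\mathbb Q^T$-integrable and $\mathbb E_{\mathbb Q^T}[X]\in C(v_{\mathbb Q})$. □

**Definition 3** *(Contingent DR core).* For a set $\mathcal P$ of distributions, $C^T_{\rm DR}(\mathcal P)$ is the set of contracts of horizon $T$ that are stable under every $\mathbb Q\in\mathcal P$. □

A contract distributes exactly $u_{\mathcal N}$ for every outcome, so it needs no subsidy. For $T=0$ we recover the DR core of [1] with a common ambiguity set. If all the expected games are convex, then $T=1$ suffices, because the Shapley value is linear and lies in the core [17]. General games have no such linear rule.

## III. Stable contracts for Wasserstein ambiguity sets

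### A. Background on polynomials and linear inequalities

Implied constants are absolute unless stated otherwise. We use four known facts.

*(F1) Polarization* (see [18]). For a polynomial map $F$ of degree at most $T$, there is a unique symmetric map $\tilde F$, affine in each of its $T$ arguments, with $\tilde F(v,\dots,v)=F(v)$. A monomial is polarized by assigning its factors to distinct arguments and averaging over the assignments. By uniqueness, polarization commutes with affine changes of variables, and $\tilde F$ takes values in $H$ if $F$ does. If its arguments are independent with mean $v$, then $\tilde F$ has mean $F(v)$.

*(F2) V. A. Markov's inequality* (see [19]). If $q(r)=\sum_jq_jr^j$ has degree at most $d$ and $|q|\le1$ on $[0,1]$, then $|q_j|\le(2d)^{2j}/(2j)!$.

*(F3) Approximate degree of OR* [14]. A real polynomial that vanishes at the origin and is within $1/4$ of $1$ on the rest of $\{0,1\}^k$ has degree $\Omega(\sqrt k)$.

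*(F4) Hoffman's bound* [20]. There is a constant $\lambda_N$ such that, whenever $C(v)\ne\emptyset$, every point of $C(v')$ is within $\ell_\infty$-distance $\lambda_N\|v-v'\|_\infty$ of $C(v)$.

### B. Lotteries with polynomial probabilities

By (F1), it is enough to select a point of $C(v)$ by a polynomial in $v$ of low degree. For later use, we allow any list $S_1,\dots,S_m$ of subcoalitions that contains all singletons, possibly with repetitions, where $m\le2^{N+1}$. For $v\in\mathbb R^m$, define $C(v)$ and $\mu(v)$ from the constraints $x(S_j)\ge v_j$.

Fix a non-empty set $V\subset\mathbb R^m$ and numbers $0<\gamma\le\Delta$ with
$$\mu(v)\ge\gamma,\qquad\|v-v'\|_\infty\le\Delta\qquad\forall\,v,v'\in V.\tag{1}$$

A *lottery of degree $D$* is a finite family of polynomials in $v$, of degree at most $D$, that are non-negative on $V$ and sum identically to one. We read them as probabilities of outcomes. When lotteries are run in succession, each chosen according to the earlier outcomes, probabilities multiply and degrees add. The agents never run these lotteries; we use them only to define a polynomial.

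**Lemma 1.** Let $w_1,\dots,w_k$ be polynomials of degree at most $D$ that are non-negative on $V$. Suppose that their sum $W$ satisfies $0<W_0\le W\le\kappa W_0$ on $V$, with $\kappa\ge2$. For $\delta\in(0,\frac12]$, there is a lottery of degree $O(D\sqrt\kappa\ln(1/\delta))$ that returns $j$ with probability $\vartheta w_j/W$, and a blank otherwise, where $1-\delta\le\vartheta(v)\le1$ on $V$. □

*Proof:* Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil\sqrt\kappa\ln(1/\delta)\rceil$, and put
$$q(t)=\mathsf T_d\Big(\frac{\kappa+1-2t}{\kappa-1}\Big)\Big/\,\mathsf T_d\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^d\ge\frac12e^{2d/\sqrt\kappa}$, so $q^2\le\delta$ on $[1,\kappa]$. Take $\vartheta=1-q(W/W_0)^2$. Since $q(0)=1$, each $\vartheta w_j/W$ is a polynomial of degree at most $2dD$. The blank has probability $1-\vartheta$. ■

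### C. A polynomial selection of the core

We enclose the core in a simplex whose facets move affinely with $v$, and improve the simplex until its centroid lies well inside the core. Put
$$n=N-1,\qquad h=\frac1{4N},\qquad\tau=\frac1{2N^2},\qquad\rho_*=(4N^2)^n.$$
For a relaxation level $\eta\ge0$, let
$$s_j=x(S_j)-v_j+\eta,\qquad C_\eta(v)=\{x\in H:s_j\ge0\ \forall j\},\qquad\kappa=2+\frac{\Delta}{\gamma+\eta}.$$
For $v\in V$, the polytope $C_\eta(v)$ has positive $n$-dimensional volume.

Suppose that $a=\sum_j\lambda_js_j$, with $0\ne\lambda\ge0$, does not depend on $x\in H$. Evaluating it at an allocation that attains the margin, and using (1), gives
$$a(v)\ge\|\lambda\|_1(\gamma+\eta),\qquad|a(v)-a(v')|\le\|\lambda\|_1\Delta\qquad\forall\,v,v'\in V.\tag{2}$$
Thus $a$ is positive and varies by a factor of at most $\kappa$ on $V$, as Lemma 1 requires. The construction will compare only quantities of this kind.

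**Definition 4** *(Frame).* A frame consists of $N$ non-negative linear combinations $f_1,\dots,f_N$ of the $s_j$, with constant coefficients, whose linear parts in $x\in H$ have rank $n$ and sum to zero. □

The slacks of the singletons form a frame. We identify a frame with its coefficients, so that it can be used for every $v$ and $\eta$. Given a frame and $v\in V$, put
$$\sigma=\sum_kf_k,\qquad\Sigma=\{x\in H:f_k\ge0\ \forall k\},\qquad\rho=\frac{\operatorname{vol}\Sigma}{\operatorname{vol}C_\eta(v)}.$$
The simplex $\Sigma$ contains $C_\eta(v)$, so $\rho\ge1$. Its centroid $\bar x(v)$ solves $f_k=\sigma/N$ for all $k$ and is affine in $v$. Its volume is $\sigma^n/(n!\,|\det|)$, where the determinant is that of the linear parts of any $n$ of the $f_k$.

For each $j$, there are unique $\alpha>0$ and $\beta\in\mathbb R^N$, with $\min_k\beta_k=0$ and $\sum_k\beta_k=N$, such that
$$a_j=\alpha s_j+\sum_k\beta_kf_k$$
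does not depend on $x$. Indeed, the linear part of $-s_j$ is a non-zero combination of those of the $f_k$, with coefficients unique up to a common additive constant. Neither $\alpha$ nor $\beta$ depends on $v$ or $\eta$.

Let $t_j=a_j/\sigma>0$. We call the frame *centred at $v$* if $t_j\ge1+h$ for all $j$. To *cut* the frame by $j$, take the first $k_0$ with $\beta_{k_0}=0$ and set
$$f'_{k_0}=f_{k_0}+\tau\alpha s_j,\qquad f'_k=(1+\tau\beta_k)f_k\quad(k\ne k_0).$$
The result is a frame with sum $\sigma+\tau a_j$.

**Lemma 2.** Let $v\in V$, and let $\omega_j$ be the oscillation of $s_j$ on $C_\eta(v)$, i.e., its maximum minus its minimum.

1. If the frame is centred, then $\rho\le\rho_*$ and $s_j(\bar x)\ge\omega_j/(4N^2)$ for all $j$.
2. Every frame satisfies $s_j(\bar x)\ge-n\rho\,\omega_j$ for all $j$.
3. Cutting by $j$ multiplies $\rho$ by at most $e^{-1/(8N^2)}$ if $t_j\le1+2h$, and by at most $t_j^n$ otherwise. □

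*Proof:* 1) On $\Sigma$ we have $0\le\sum_k\beta_kf_k\le N\sigma$, so $\alpha s_j$ oscillates there by at most $N\sigma$. Also $\alpha s_j(\bar x)=(t_j-1)\sigma\ge h\sigma$. This proves the bound on $s_j(\bar x)$. It also shows that $\bar x+\frac hN(\Sigma-\bar x)\subseteq C_\eta(v)$, which bounds $\rho$.

2) Let $w_\Sigma$ and $w_C$ be the widths of $\Sigma$ and $C_\eta(v)$ in the direction normal to the level sets of $s_j$. Let $A$ be the largest volume of a section of $\Sigma$ by such a level set. Then $\operatorname{vol}C_\eta(v)\le Aw_C$. Taking cones over the largest section gives $\operatorname{vol}\Sigma\ge Aw_\Sigma/n$. Hence $s_j$ oscillates on $\Sigma$ by at most $n\rho\,\omega_j$. The claim follows because $s_j\ge0$ somewhere in $\Sigma$.

3) Compute both volumes from the functions with $k\ne k_0$. The factor is
$$\frac{(1+\tau t_j)^n}{\prod_k(1+\tau\beta_k)}\le\frac{(1+\tau t_j)^n}{1+\tau N}.$$
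If $t_j\le1+2h$, then $nt_j\le N-\frac12$. The logarithm of the right side is then at most $-\tau/2+\tau^2N^2/2=-1/(8N^2)$. Otherwise, use $1+\tau t_j\le t_j(1+\tau)$ and the case $t_j=1$. ■

The next lemma detects useful cuts. It accepts a harmful cut with a probability small enough to offset the harm.

**Lemma 3.** For every frame, index $j$ and $\delta\in(0,\frac12]$, there is a polynomial $b_j$ of degree $O(N^2\ln N\,\sqrt\kappa\ln(1/\delta))$ such that, on $V$, we have $0\le b_j\le1$ and
$$t_j\le1+h\ \Rightarrow\ b_j\ge\tfrac12,\qquad t_j\ge1+2h\ \Rightarrow\ b_jt_j^n\le\delta.\qquad\square$$

*Proof:* By (2), Lemma 1 applies to the two weights $(1+\frac32h)\sigma$ and $a_j$, with accuracy $h/20$. The first outcome has probability $\vartheta/(1+y)$, where $y=t_j/(1+\frac32h)$. Let $b_j$ be the probability that this outcome occurs in a majority of $k$ runs, with $k$ odd.

If $t_j\le1+h$, then $1/(1+y)\ge\frac12+\frac h{10}$. Thus $\vartheta/(1+y)\ge\frac12$ and $b_j\ge\frac12$.

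If $t_j\ge1+2h$, then $z=\frac12\ln y\ge h/8$. By convexity, $\ln\cosh z\ge hz/20$ in this range. The Chernoff bound therefore gives
$$b_j\le\Big(\frac{4y}{(1+y)^2}\Big)^{k/2}=(\cosh z)^{-k}\le e^{-khz/20}.$$
Moreover, $t_j^n\le2e^{2nz}$. For $k\ge80n/h$ we obtain $b_jt_j^n\le2e^{-kh^2/320}$, so $k=O(N^2\ln(1/\delta))$ suffices. ■

**Lemma 4.** Let $\zeta=(8N^34^n\rho_*)^{-1}$. For every frame there is a lottery over frames, of degree $O(N^8\sqrt{m\kappa})$, whose output has a volume ratio $\rho'$ satisfying
$$\mathbb E\big[\rho'\,\mathbf 1\{\text{the output is not centred at }v\}\big]\le\zeta\rho\qquad\forall\,v\in V.\qquad\square$$

*Proof:* Let $I,J$ be positive integers, and take the polynomials of Lemma 3 with $\delta=1/(32N^2mJ)$. A *search* is the lottery of Lemma 1 with weights $b_1,\dots,b_m,1$ and accuracy $\frac12$, where the last outcome also counts as a blank.

The weights sum to a number in $[1,m+1]$, so a search has degree $O(\sqrt m\max_j\deg b_j)$. It returns $j$ with probability at most $b_j$. If the frame is not centred, then $\sum_jb_j\ge\frac12$, and the search returns some index with probability at least $\frac16$.

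A *step* runs $J$ searches for the current frame and cuts by the first index returned. If all searches are blank, the procedure stops. We perform at most $I$ steps and output the current frame.

Let $Z_i$ be the volume ratio after $i$ steps if all of them made cuts, and let $Z_i=0$ otherwise. A step cuts by $j$ with probability at most $Jb_j$. Lemmas 2 and 3 give
$$\mathbb EZ_{i+1}\le\big(e^{-1/(8N^2)}+mJ\delta\big)\mathbb EZ_i\le e^{-1/(16N^2)}\,\mathbb EZ_i.$$
An output that is not centred arises either after $I$ cuts or after $J$ blanks at a frame that is not centred. The expectation in the statement is therefore at most
$$\mathbb EZ_I+(5/6)^J\sum_{i<I}\mathbb EZ_i\le\rho\big(e^{-I/(16N^2)}+32N^2(5/6)^J\big).$$
This is at most $\zeta\rho$ for some $I=O(N^3\ln N)$ and $J=O(N\ln N)$. Since $\ln(1/\delta)=O(N)$, the total degree is $O(N^7\ln^3N\sqrt{m\kappa})$. ■

**Theorem 1.** Under (1), there is a polynomial map $F:\mathbb R^m\to H$ of degree $O(N^8\sqrt{m\Delta/\gamma})$ such that $F(v)\in C(v)$ for all $v\in V$. □

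*Proof:* Let $\eta_r=(2^r-1)\gamma$, and let $r_0$ be the least integer with $2^{r_0}\gamma\ge2\Delta$. If $x^*$ attains $\mu(v)$, then $\frac12x^*+\frac12C_{\eta_r}(v)\subseteq C_{\eta_{r-1}}(v)$. Hence, for $r\ge1$,
$$\operatorname{vol}C_{\eta_{r-1}}(v)\ge2^{-n}\operatorname{vol}C_{\eta_r}(v)\qquad\forall\,v\in V.\tag{3}$$

We first choose an initial frame at level $\eta_{r_0}$. Fix $v^0\in V$, start from any frame, and keep cutting by indices with $t_j(v^0)<1+h$. Since $\rho\ge1$, Lemma 2 shows that this ends at a frame centred at $v^0$. For every $v\in V$, relation (2) gives $\sigma(v)\le\frac32\sigma(v^0)$. Also $C_{\eta_{r_0}}(v)\supseteq C_{\eta_{r_0-1}}(v^0)$. By (3), the initial frame satisfies $\rho\le3^n\rho_*$ throughout $V$.

Now apply Lemma 4 successively at the levels $\eta_{r_0},\dots,\eta_0=0$. We claim that every application starts with $\mathbb E\rho\le4^n\rho_*$. If one does, it ends with
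$$\mathbb E[\rho\,\mathbf 1\{\text{not centred}\}]\le\frac1{8N^3},\tag{4}$$
and hence with $\mathbb E\rho\le2\rho_*$. Passing to the next level shrinks $\Sigma$, so by (3) it multiplies $\rho$ by at most $2^n$. This proves the claim.

Let $F(v)$ be the expected centroid of the final frame. It is a polynomial map into $H$, because the probabilities sum identically to one. By (4), the final frame is centred with probability at least $\frac12$. Lemma 2 at level zero yields
$$s_j(F(v))=\mathbb E\,s_j(\bar x)\ge\omega_j\Big(\frac1{8N^2}-\frac n{8N^3}\Big)\ge0,$$
so $F(v)\in C(v)$.

At level $\eta_r$ we have $\kappa\le9\Delta/(2^r\gamma)$. The degrees are thus bounded by a geometric series with sum $O(N^8\sqrt{m\Delta/\gamma})$. ■

### D. Non-emptiness of the contingent DR core

**Theorem 2.** There is an absolute constant $c_1$ with the following property. Let Assumption 1 hold, let $0<\gamma\le L\epsilon$, and let $\mathcal P$ consist of the distributions in $\mathbb B_\epsilon(\hat{\mathbb P})$ with margin at least $\gamma$. Then
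$$C^T_{\rm DR}(\mathcal P)\neq\emptyset\qquad\text{for all }\ T\ge c_1N^8\sqrt{ML\epsilon/\gamma}.\qquad\square$$

*Proof:* We may assume $\mathcal P\ne\emptyset$. The set $V=\{v_{\mathbb Q}:\mathbb Q\in\mathcal P\}$ satisfies (1) with $m=M$ and $\Delta=2L\epsilon$. Take $F$ from Theorem 1 and set
$$X=\tilde F\big(u(\xi^{(1)}),\dots,u(\xi^{(T)})\big).$$
By (F1), $X$ takes values in $H$ and has mean $F(v_{\mathbb Q})\in C(v_{\mathbb Q})$ under every $\mathbb Q\in\mathcal P$. ■

**Remark 1.** If the true distribution has margin at least $\gamma$, the contract is stable under it whenever the ball contains it. Any confidence bound for the ball therefore carries over to the contract. Coalitions may also hold different balls, as in [1]. If these have radii at most $\epsilon$ and a common member, the same proof applies to their union with $\Delta=4L\epsilon$. □

## IV. Optimality of the horizon and bounded payoffs

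### A. A matching lower bound

Both lower bounds in this section use one family of games. Let $\mathcal D$ be the set of all $2^{N-2}$ subsets of $\{3,\dots,N\}$, and write $\xi=(y,a,b)\in\mathbb R\times\mathbb R^{\mathcal D}\times\mathbb R^{\mathcal D}=\mathbb R^p$. For parameters $\epsilon_0\ge0$ and $g>0$, let $u_{\mathcal N}=0$ and
$$u_{\{1\}\cup D}=a_D-g,\qquad u_{\{2\}\cup D}=b_D+y-\epsilon_0-g\qquad(D\in\mathcal D).\tag{5}$$
All other subcoalitions have value $-g$.

**Lemma 5.** If $\mathbb Q$ has mean $(y,a,b)$, then its margin is at least $g-\frac12(y+\max a+\max b-\epsilon_0)_+$. Moreover, every $x\in C(v_{\mathbb Q})$ satisfies
$$\max a-2g\le x_1\le\epsilon_0-y-\max b+2g.\qquad\square$$

*Proof:* For the margin, use the allocation $(z,-z,0,\dots,0)$ with $z=\max a-\frac12(y+\max a+\max b-\epsilon_0)_+$.

Let $x\in C(v_{\mathbb Q})$. The constraints for $D$ and $\mathcal N\setminus D$ give $|x(D)|\le g$ for all $D\in\mathcal D$. The lower bound on $x_1$ follows from the constraint for $\{1\}\cup D$. The upper bound follows from $x_1=-x(\{2\}\cup D)-x(\{3,\dots,N\}\setminus D)$. ■

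Call a pair $a,b\in\{0,1\}^{\mathcal D}$ *pure* if exactly one of the two vectors is non-zero. Put $\chi_{a,b}=1$ if $a\ne0$ and $\chi_{a,b}=0$ otherwise, and let $\theta_{a,b}(r)=(\epsilon_0-r,ra,rb)$. For a pure pair and $r\ge0$, a distribution with mean $\theta_{a,b}(r)$ has margin at least $g$, and its core allocations satisfy
$$|x_1-r\chi_{a,b}|\le2g.\tag{6}$$

**Theorem 3.** There is an absolute constant $c_2>0$ with the following property. For all $N\ge3$ and $0<\gamma\le L\epsilon/300$, there are a normed space $\Xi=\mathbb R^p$, a game with affine $L$-Lipschitz values and an empirical distribution $\hat{\mathbb P}$ such that every member of $\mathbb B_\epsilon(\hat{\mathbb P})$ has margin at least $\gamma$, yet
$$C^T_{\rm DR}(\mathbb B_\epsilon(\hat{\mathbb P}))=\emptyset\qquad\text{for all }\ T<c_2\sqrt{ML\epsilon/\gamma}.\qquad\square$$

*Proof:* By scaling, take $L=1$. Use (5) with $g=2\gamma$ and $\epsilon_0=\epsilon-\gamma$, and use the norm $|y|+\|a\|_\infty+\|b\|_\infty$.

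Let $\mathbb P_0$ have density proportional to $e^{-\|\xi\|_1/\lambda}$, where $\lambda=p\epsilon$. For $\|\theta\|\le\epsilon$, define
$$d\mathbb P_\theta=\big(1+\theta^\top\operatorname{sgn}(\xi)/\lambda\big)\,d\mathbb P_0.$$
This is a probability distribution with mean $\theta$. For 1-Lipschitz $f$, integration by parts gives
$$\mathbb E_{\mathbb P_\theta}f-\mathbb E_{\mathbb P_0}f=\mathbb E_{\mathbb P_0}[\theta^\top\nabla f]\le\|\theta\|.$$
Choose an empirical distribution $\hat{\mathbb P}$ with $d_W(\hat{\mathbb P},\mathbb P_0)\le\gamma$. Its ball contains every $\mathbb P_\theta$ with $\|\theta\|\le\epsilon_0$. Each member of the ball has a mean of norm at most $\epsilon_0+2\gamma$, and hence margin at least $\gamma$ by Lemma 5.

Let $X\in C^T_{\rm DR}(\mathbb B_\epsilon(\hat{\mathbb P}))$. Then $Z(\theta)=\mathbb E_{\mathbb P_\theta^T}[X_1]$ is a polynomial of degree at most $T$. By (6), every pure pair satisfies
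$$|Z(\theta_{a,b}(r))-r\chi_{a,b}|\le2g\qquad\forall\,r\in[0,\epsilon_0].\tag{7}$$
In particular, $Z$ is not constant and $T\ge1$.

We now lower the degree by working near $r=0$. Put
$$\bar r=32g\le\epsilon_0,\qquad A=2T\sqrt{\bar r/\epsilon_0},\qquad k=\lceil3A\rceil.$$
By (F2), at $r=\bar r$ the term of degree $j>k$ of the polynomial in (7) has modulus at most $2gA^{2j}/(2j)!\le2g\,4^{-j}$. Deleting all these terms leaves a value of modulus at most $4g=\bar r/8$.

Let $Z_k$ be the Taylor polynomial of $Z$ of order $k$ at $(\epsilon_0,0,0)$, and put $\Pi(a,b)=Z_k(\theta_{a,b}(\bar r))/\bar r$. Then $\Pi$ has degree at most $k$, and $|\Pi-\chi|\le\frac18$ on pure pairs.

Set $\pi=1-\Pi(\cdot,0)$ if $\Pi(0,0)\le\frac12$, and $\pi=\Pi(0,\cdot)$ otherwise. In both cases $\pi(0)\ge\frac12$, while $|\pi|\le\frac18$ on the rest of $\{0,1\}^{\mathcal D}$. Applying (F3) to $1-\pi/\pi(0)$ gives $k=\Omega(\sqrt M)$.

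An affine $\pi$ would satisfy $\pi(0)=\pi(e_1)+\pi(e_2)-\pi(e_1+e_2)\le\frac38$, where $e_1,e_2$ are distinct unit vectors. Hence $k\ge2$, which implies $k\le6A$. Therefore $A=\Omega(\sqrt M)$ and $T=\Omega(\sqrt{M\epsilon/\gamma})$. ■

Since $N=O(\ln M)$, Theorems 2 and 3 match up to a factor polylogarithmic in $M$.

**Remark 2.** For $N\ge6$, the lower bound also holds when all the expected games are superadditive. Add three agents to (5), keeping the grand coalition's value at zero. A subcoalition containing at least two of them receives the value of its original members, or $-g$ if it contains none or all of the original agents. Every other subcoalition receives $-B$.

No two coalitions of the first kind are disjoint. For large $B$, all expected games in the ball are therefore superadditive and retain margin $\gamma$. In the core, each new agent receives at most $g$. Passing their payoffs to agent 1 gives a stable contract for (5) with $4g$ in place of $g$, and the same proof applies. □

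### B. Contracts with bounded payoffs

The contract in Theorem 2 may prescribe very large transfers. We now determine how much is lost by limiting them.

Call a game *bounded* if all its values, including $u_{\mathcal N}$, lie in $[-1,1]$. Its core allocations then lie in $[-1,2]^N$, and its margins are at most $3/2$. We assume neither Lipschitz continuity nor past data.

**Definition 5** *(Critical margin).* For $T\ge1$ and $R\ge3$, let $\Gamma_N(T,R)$ be the infimum of all $\gamma>0$ with the following property: every bounded $N$-agent game has a contract of horizon $T$, with payoffs in $[-R,R]$, that is stable under every distribution with margin at least $\gamma$. □

**Theorem 4.** Let $\ell=\min\{T,\ln(RT)\}$. There are an absolute constant $c_3>0$ and a constant $c(N)$ such that
$$\frac{c_3}{T^{1/2}\ell^{3/2}}\le\Gamma_N(T,R)\le\frac{c(N)}{T^{1/2}\ell^{3/2}}.\qquad\square$$

*Proof of the lower bound:* It suffices to consider a number $\gamma\le\frac12$ with the property in Definition 5. Use (5) with $\epsilon_0=0$, $g=\gamma$ and $\Xi=\{\pm\frac14\}^p$. This game is bounded; let $X$ be its contract.

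Let $\mathbb P_0$ be uniform on $\Xi$, and put $\mathbb P_\theta=(1+16\,\theta^\top\xi)\mathbb P_0$, which has mean $\theta$. Consider the polynomial $Z(\theta)=\int X_1\,d\mathbb P_\theta^T$ and the signed sum
$$q(r)=\sum\pm Z(\theta_{a,b}(r)).$$
Here the sign is plus for the pairs $(e_1,0)$, $(e_2,0)$, $(0,e_1+e_2)$, and minus for $(0,e_1)$, $(0,e_2)$, $(e_1+e_2,0)$. The six signed directions sum to zero, so $q'(0)=0$. For $0\le r\le\frac1{12}$, the six measures are probability distributions, and (6) gives $|q(r)-r|\le12\gamma$.

For complex $r$, each of the six densities has mean squared modulus at most $1+48|r|^2$ under $\mathbb P_0$. The Cauchy–Schwarz inequality gives $|q(r)|\le6Re^{24T|r|^2}$.

Put $w=\sqrt{\ell/T}\le1$ and $k=\lceil30\ell\rceil$. Let $E$ be the maximum error on $[0,w/12]$ of truncating $q$ at degree $k$. If $\ell=T$, then $E=0$. Otherwise $R/w\le e^\ell$, and Cauchy's estimate on $|r|=w$ gives
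$$E\le6Re^{24\ell}12^{-k}\le6w\,4^{-k}\le\frac w{48k^2}.$$
The truncation of $q(r)-r$ has linear coefficient $-1$. By (F2), $w/12\le2k^2(12\gamma+E)$. Thus $\gamma\ge w/(576k^2)$, as required.

*Proof of the upper bound:* In this part, norms are $\ell_\infty$-norms and implied constants depend only on $N$. Put
$$w=10\sqrt{M\ell/T},\qquad d=\Big\lfloor\frac{\ell}{40M}\Big\rfloor,\qquad\gamma=\frac{Bw}{\ell^2},$$
where $B=B(N)$ will be large. We may assume $\ell\ge\max\{80M,\sqrt B\}$, since otherwise $T=O(1)$ and the bound $\Gamma_N\le3/2$ suffices. In particular, $\gamma\le w$. We construct a contract for all distributions with margin at least $2\gamma$.

Call a grid point $z\in w\mathbb Z^M$ *admissible* if some $v^z\in[-1,1]^M$ satisfies $\|v^z-z\|\le w$ and $\mu(v^z)\ge2\gamma$. For such $z$, fix $v^z$ and $x^z\in C(v^z+2\gamma\mathbf 1)$, and let
$$V_z=\{v\in\mathbb R^M:\|v-v^z\|\le2w,\ \mu(v)\ge2\gamma\}.$$
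For $v\in V_z$, fact (F4) gives a point of $C(v+2\gamma\mathbf 1)$ within $2\lambda_Nw$ of $x^z$. Hence the $M+N$ constraints
$$x(S)\ge v_S+\gamma,\qquad x_i\ge x_i^z-2\lambda_Nw-\gamma$$
have margin at least $\gamma$. Theorem 1, with $\Delta=4w$, provides a polynomial solution $F_z$ of degree $O(\ell/\sqrt B)$. This is at most $d$ for large $B$. On $V_z$ we have
$$F_z(v)\in C(v+\gamma\mathbf 1),\qquad\|F_z(v)-x^z\|=O(w).$$

Since $\mu$ is non-increasing, $V_z$ contains $v^z-[0,w]^M$. Apply (F2), one variable at a time, to each component of $y\mapsto F_z(v^z-wy)-x^z$. The absolute values of its coefficients sum to at most $O(w)e^{2dM}$. The polarization with $d$ arguments therefore satisfies
$$\|\tilde F_z(v^1,\dots,v^d)-x^z\|\le O(w)\,e^{2dM}\prod_{i=1}^d\Big(1+\frac{\|v^i-v^z\|}w\Big).\tag{8}$$

The contract is defined as follows.

1. Average $u$ over the first $\lfloor T/2\rfloor$ observations and round to a nearest grid point $z$. If $z$ is not admissible, divide $u_{\mathcal N}$ equally.
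2. Otherwise, form $d$ disjoint blocks of $\lfloor T/(2d)\rfloor$ remaining observations. Let $v^1,\dots,v^d$ be the block averages of $u$, and put $Y=\tilde F_z(v^1,\dots,v^d)$.
3. Pay $Y$ if $\|Y-x^z\|\le R-2$, and pay $x^z$ otherwise.

The resulting $X$ lies in $H\cap[-R,R]^N$. Fix $\mathbb Q$ with margin at least $2\gamma$, and write $v=v_{\mathbb Q}$.

Condition on a value of $z$ with $\|z-v\|\le w$. Then $z$ is admissible, $v\in V_z$, and $\mathbb EY=F_z(v)$. Also $\mathbb E\|v^i-v\|^2\le4Md/T\le w^2$, so each factor in the product in (8) has $L^2$-norm at most 4. By independence,
$$\mathbb E\|Y-x^z\|^2=O(w^2e^{4dM}16^d)=O(w^2e^{\ell/8}).$$
Step 3 changes the conditional mean by at most $\mathbb E\|Y-x^z\|^2/(R-2)$. This is $O(w/\ell^2)$, because $w/R=O(\sqrt\ell\,e^{-\ell/2})$.

It remains to consider the event $\|z-v\|>w$. It is impossible if $\ell=T$, since then $w\ge4$. If $\ell=\ln(RT)$, Hoeffding's inequality bounds its probability by $2Me^{-Tw^2/24}\le2Me^{-4\ell}$. Its effect on the mean is $O(Re^{-4\ell})=O(T^{-2})=O(w/\ell^2)$.

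Thus $\mathbb EX$ is within $O(w/\ell^2)$ of the convex set $C(v+\gamma\mathbf 1)$, with a constant independent of $B$. For large $B$ this distance is at most $\gamma/N$, so $\mathbb EX\in C(v)$. Hence $\Gamma_N(T,R)\le2\gamma$. ■

For fixed $N$ and $R$, the horizon needed as $\gamma\to0$ has order $\gamma^{-2}/\ln^3(1/\gamma)$. For $\frac12<\alpha<2$, the least payoff bound that permits the horizon $\gamma^{-\alpha}$ satisfies $\ln R=\Theta(\gamma^{-(2-\alpha)/3})$. Large transfers are therefore unavoidable for short contracts.

**Remark 3.** For small $\gamma$, even bounded contracts need fewer observations than learning a stable allocation. Take $\xi\in\{\pm\frac12\}$, $u_{\mathcal N}=0$ and $u_S=(\mathbf 1_{1\in S}-\mathbf 1_{2\in S})\xi-\gamma$. Every distribution has margin $\gamma$, and its core allocations satisfy $|x_1-\mathbb E\xi|\le\gamma$. A rule that returns a core allocation with probability $2/3$ thus distinguishes the means $0$ and $3\gamma$, which takes $\Omega(\gamma^{-2})$ samples. This applies in particular to any selection from the DR core, whatever the radii. □

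**Remark 4.** In a bounded game, paying an allocation that attains the margin of the sample average $\hat v$ gives $\mathbb EX(S)\ge v_S+\gamma-\mathbb E\|\hat v-v\|_\infty$. So $O(N/\gamma^2)$ observations also suffice. This is consistent with Theorem 3, where the spread of the uncertainty is much larger than the radius. □

## V. Numerical example

Let $N=3$, $\Xi=[0,3]$ and $\epsilon=\frac14$, and let $\hat{\mathbb P}$ be uniform on $\{0,1,2,3\}$. For $k=1,2,3$, define
$$\psi_k(\xi)=4\min\{1,(\xi-k+1)_+\}-(4-k),$$
which has mean zero under $\hat{\mathbb P}$. The values are $u_{\mathcal N}=0$, $u_3=u_{12}=-\gamma$ and
$$u_1=\psi_1-\gamma,\quad u_{13}=-\psi_1-\gamma,\quad u_2=\psi_2+\psi_3-1-\gamma,\quad u_{23}=-\psi_2+\psi_3-1-\gamma.$$
Let $(s,t,y)$ be the mean of $(\psi_1,\psi_2,\psi_3)$ under a member of the ball. Every sum $\pm\psi_1\pm\psi_2\pm\psi_3$ is 4-Lipschitz, so $|s|+|t|+|y|\le1$. The allocation $(|s|,-|s|,0)$ shows that every member has margin at least $\gamma$. Moving one atom to an adjacent atom realizes each of $s=\pm1$ and $t=\pm1$.

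For $T=0$, the cases $s=1$ and $t=-1$ require $x_1\ge1-\gamma$ and $x_2+x_3\ge-\gamma$. The DR core is therefore empty for $\gamma<\frac12$.

For $T=1$, the expected value of $X_1-X_2$ must be at least $2-3\gamma$ when $s=\pm1$, and at most $3\gamma$ when $t=\pm1$. Both pairs of distributions average to $\hat{\mathbb P}$, so no contract exists for $\gamma<\frac13$.

For $T=2$, take $X_3=0$ and
$$X_1=-X_2=\tfrac12\big[1-\psi_3(\xi^{(1)})+\psi_1(\xi^{(1)})\psi_1(\xi^{(2)})-\psi_2(\xi^{(1)})\psi_2(\xi^{(2)})\big].$$
Then $\mathbb EX_1=\frac12(1-y+s^2-t^2)$. Since $0\le r-r^2\le\frac14$ on $[0,1]$, we obtain
$$|s|-\tfrac18\le\mathbb EX_1\le1-y-|t|+\tfrac18.$$
This contract is stable on the whole ball for every $\gamma\ge\frac18$.

## VI. Conclusion

If all distributions in a Wasserstein ball have margin at least $\gamma>0$, then one contract of finite horizon is stable under all of them. The worst-case horizon is $\sqrt{ML\epsilon/\gamma}$, up to a factor polynomial in the number of agents. For bounded games with a fixed number of agents, we also obtained the exact order of the trade-off between horizon and payoff size. These results concern existence. Computing the contracts efficiently, closing the factor $N^8$, and finding the best constant $c(N)$ in Theorem 4 remain open.
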